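# Optimal Unbiased Evaluation of Neyman-Pearson Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probability of misclassification is the mean of a bounded loss, so one test example estimates it without bias. Performance measures for Neyman-Pearson (NP) classification are nonlinear in the error probabilities, and their usual estimates are biased. We ask how many test examples, drawn sequentially, are needed to express a given measure as the mean of a loss in $[0,1]$. In probability theory this is the problem of the running time of a Bernoulli factory.

We solve the problem, up to constants, for every continuous measure with values in $(0,1)$ and at every interior operating point. The optimal number of examples has the moments of a random variable whose tail at $n$ is the error of best polynomial approximation to the measure on a ball of radius $n^{-1/2}$. A single rule competes with all other rules at all such points, up to a factor $\log\log n$ that cannot be removed. For NP classification, we prove that no bounded loss using a bounded expected number of examples is both minimized by the optimal classifier and sensitive to false negatives. With $n$ examples on average, these two requirements can be met to within order $1/n$ and no better, and Scott's NP score attains this order.

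## 1 Introduction

A Neyman-Pearson (NP) classifier should have a small false negative probability $R_1$ while holding its false positive probability $R_0$ to a level $\alpha\in(0,1)$. Write $f^*_\alpha$ for an optimal classifier and $\beta_\alpha=R_1(f^*_\alpha)$. To compare trained classifiers, one needs a single number that is minimized by $f^*_\alpha$ and can be estimated from test data. Scott [1] observed that no such number suggests itself naturally, and proposed the *NP score*

$$\mathcal E(f)=\frac1\alpha\,(R_0(f)-\alpha)_+ + R_1(f).$$

Bias is a recurring concern in [1]. Measures that jump at $R_0=\alpha$ are discarded there partly because their estimates are badly biased. The plug-in estimate of $\mathcal E$ still has a bias of order $n^{-1/2}$ when $R_0$ is near $\alpha$, which is where good classifiers operate. Bias matters most when learning algorithms are compared over many datasets, since averaging does not reduce it.

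Conventional classification avoids this difficulty because its performance measure is the mean of a bounded loss. Can the same be arranged for NP classification? With a test sample of fixed size, the mean of any function of the observed errors is a polynomial in $(R_0,R_1)$. If the size may be chosen sequentially, far more is possible: every continuous function of one error probability with values in $(0,1)$ is the mean of a zero-one loss [2]. The real question is how many examples this takes. Sharp answers have been known only for special functions or for whole smoothness classes [3–6].

We answer this question for each individual measure. We identify the least possible sampling cost at each operating point and construct one rule that obeys an oracle inequality against all other rules. We then show that the lack of a natural NP measure is a theorem, and that the NP score is, up to constants, the cheapest NP measure to evaluate without bias.

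Section 2 states the general results and discusses earlier work. Section 3 treats NP measures. Sections 4 and 5 cover practical consequences, extensions and limitations. Longer proofs appear in the appendix.

## 2 Main Results

Let a classifier have $k$ error probabilities $p=(p_0,\dots,p_{k-1})\in\Theta=[0,1]^k$. In NP classification, $p=(R_0,R_1)$. A *trial of type* $y$ draws a fresh test example of class $y$ and reports whether it is misclassified, which happens with probability $p_y$.

**Definition 1.** *An* evaluation rule *is a randomized procedure that performs trials one at a time, choosing each type from the past outcomes. It stops after $N\ge1$ trials, where $N<\infty$ almost surely for every $p$, and reports a loss $Z\in[0,1]$. It is* unbiased *for $\Psi$ if $\mathbf E_pZ=\Psi(p)$ for all $p\in\Theta$.*

Throughout this section we assume:

**A0** $\ \Psi:\Theta\to[\eta,1-\eta]$ is continuous, where $\eta>0$.

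Any continuous measure satisfies **A0** after an increasing affine rescaling, which changes no comparison between classifiers.

We write $|\cdot|$ for the maximum norm of a vector and $|\nu|$ for the order of a multi-index. Let $B(p,r)=\{q\in\Theta:|q-p|\le r\}$ and $\delta_p=\min_y\min(p_y,1-p_y)$. The point $p$ is *interior* if $\delta_p>0$.

### 2.1 Comparing evaluation rules

Let $\mathcal P_m$ be the polynomials of total degree less than $2m$, and set

$$\omega_m(p,r)=\inf_{T\in\mathcal P_m}\ \sup_{B(p,r)}|\Psi-T|.$$

A rule that stops quickly at $p$ must have a mean that is nearly polynomial around $p$.

**Lemma 1.** *Take any evaluation rule and let $\Psi(q)=\mathbf E_qZ$. For every integer $m\ge1$, interior $p$ and $r>0$,*

$$\omega_m(p,r)\le C\,\mathbf E_p\min\{1,r^2N/\delta_p^2\}^m,$$

*where $C$ depends only on $k$ and $m$.*

We compare rules by the expected cost of their sample size. A *cost function of order* $s$ is a nondecreasing $\Phi:[1,\infty)\to(0,\infty)$ with $\Phi(at)\le a^s\Phi(t)$ for all $a,t\ge1$. Such a function is continuous. The powers $t^\sigma$, $0<\sigma\le s$, give moments, and $\min(1,t/n)^s$ gives control of tails.

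Fix any integer $s\ge1$, put $m=2s+1$, and write $\omega=\omega_m$. Define the *ideal cost*

$$\mathcal C_\Phi(p)=\Phi(1)+\int_1^\infty\omega(p,t^{-1/2})\,d\Phi(t). \tag{1}$$

This is the expected cost of a sample size whose tail at $t$ equals $\omega(p,t^{-1/2})$.

**Theorem 1.** *For every unbiased rule, interior $p$ and cost function $\Phi$ of order $2s$,*

$$\mathcal C_\Phi(p)\le C\,\mathbf E_p\Phi(N/\delta_p^2),$$

*where $C$ depends only on $k$ and $s$.*

*Proof.* For $M\ge1$,

$$\int_1^\infty\min(1,M/t)^m\,d\Phi(t)\le\Phi(M)+\sum_{i\ge0}2^{-im}\Phi(2^{i+1}M)\le(1+2^m)\Phi(M).$$

Insert Lemma 1 into (1) and take $M=N/\delta_p^2$. □

### 2.2 Designing evaluation rules

Our main result says that the ideal cost can be attained. Let

$$L(t)=1+\log(1+\log t),\qquad \Phi^\sharp(t)=\Phi(tL(t)).$$

Let $\overline{\mathcal C}_\Phi$ denote (1) with $\omega(p,r)$ replaced by $\overline\omega(r)=\sup_p\omega(p,r)$.

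**Theorem 2.** *Assume* **A0** *and fix any $p^\circ\in\Theta$. There is an unbiased rule whose sample size $\widehat N$ satisfies, for every cost function $\Phi$ of order $s$,*

*(a)* $\ \mathbf E_{p^\circ}\Phi(\widehat N)\le C\,\mathcal C_\Phi(p^\circ)$,

*(b)* $\ \mathbf E_p\Phi(\widehat N)\le C\,\mathcal C_{\Phi^\sharp}(p)$ *for all $p\in\Theta$,*

*(c)* $\ \mathbf E_p\Phi(\widehat N)\le C\,\overline{\mathcal C}_\Phi$ *for all $p\in\Theta$.*

*The constant $C$ depends only on $k$, $s$ and $\eta$. Consequently, at every interior $p$,*

$$\mathbf E_p\Phi(\widehat N)\le C\delta_p^{-4s}\,\inf\ \mathbf E_p\Phi\big(N\,L(N)\big), \tag{2}$$

*where the infimum is over all unbiased rules.*

Some remarks:

- Inequality (2) follows from (b) and Theorem 1. Indeed $L(at)\le aL(t)$, so $\Phi^\sharp$ has order $2s$.
- By (a) and Theorem 1, the least expected cost at an interior point equals the ideal cost up to constants.
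- The oracle in (2) may choose its rule knowing $p$ and $\Phi$. Our rule knows neither, and the constants do not depend on the smoothness of $\Psi$.

The rule splits $\Psi$ into layers of height $2^{-\ell}$, each smooth on a scale that varies with position. It selects layer $\ell$ with probability $2^{-\ell}$, finds the local scale with a pilot sample, and estimates that layer without bias. The factor $L$ pays for the pilot sample, and it cannot be avoided.

**Proposition 1.** *Let $k=1$ and $\Psi(p)=\frac14+\frac12\min\{1,\kappa(p-\frac12)_+\}$. If $\kappa$ is large enough, then for every unbiased rule there is $d\in[\kappa^{-1},\kappa^{-1/2}]$ such that, at $p=\frac12-d$,*

$$\mathbf E_pN\ge\tfrac1{32}\,d^{-2}\log\log\kappa .$$

At this point $\omega(p,r)=0$ for $r\le d$, so $\mathcal C_\Phi(p)\le\Phi(d^{-2})$ for every $\Phi$. By Theorem 2(a), another rule attains that cost up to a constant. Hence $L$ cannot be replaced by a function of smaller order in (b) or in (2).

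### 2.3 Moments and rates of decay

**Corollary 1.** *Assume* **A0***, let $p$ be interior, and let $0<\sigma<s$.*

*(i) Some unbiased rule has $\mathbf E_pN^\sigma<\infty$ if and only if*

$$\int_0^1\frac{\omega(p,r)}{r^{2\sigma+1}}\,dr<\infty. \tag{3}$$

*(ii) Some unbiased rule has $\mathbf P_p(N>n)=O(n^{-\sigma})$ if and only if $\omega(p,r)=O(r^{2\sigma})$. If $\overline\omega(r)=O(r^{2\sigma})$, this tail bound can be achieved uniformly on $\Theta$.*

*(iii) For one unbiased rule to have $\mathbf E_pN^\sigma$ bounded on a compact set of interior points, the integral (3) must be bounded on that set. It suffices that the integral be bounded with the extra factor $L(r^{-2})^\sigma$ in the integrand.*

*Proof.* For (i) and (iii), use Theorems 1 and 2 with $\Phi(t)=t^\sigma$. For (ii), use Lemma 1, and Theorem 2 with $\Phi(t)=\min(1,t/n)^s$. □

For example, two continuous derivatives do not guarantee a finite expected sample size. The function $\Psi(\frac12+u)=\frac12+u|u|/\log(e/|u|)$ is $C^2$. Rescaling $u=rx$, and noting that $x|x|$ is not a polynomial on $[-1,1]$, gives $\omega(\frac12,r)\ge cr^2/\log(e/r)$ for small $r$. So (3) fails for $\sigma=1$.

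### 2.4 Relation to previous work

The NP score, its plug-in estimate and the bias of that estimate are due to Scott [1]. Later NP theory, such as [7, 8], has concentrated on learning rules.

An unbiased evaluation rule is a *Bernoulli factory*. Existence was settled by Keane and O'Brien [2], and in several variables by Paes Leme and Schneider [9]. The closest results to ours are in [3] and [4].

Nacu and Peres [3] showed that exponential tails correspond to analyticity. They obtained tails $n^{-1/2}$ for Lipschitz functions and $n^{-1}$ for $C^2$ functions, and asked how moments of $N$ are related to smoothness. Holtz, Nazarov and Peres [4] characterized the Hölder classes $C^\gamma[0,1]$, for non-integer $\gamma$, by tails of order $\max\{\sqrt{p(1-p)/n},1/n\}^\gamma$. Their bound is sharper than ours near the endpoints. In the interior, Corollary 1(ii) extends it to all orders, all dimensions and individual points. Corollary 1(i) answers the moment question pointwise.

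Optimality for an individual function was known for linear functions [5] and, asymptotically, for certain power series [6]. A recent construction for smooth functions is given in [10]. We know of no earlier bound like (2) for arbitrary continuous functions.

Several ingredients of our proofs are borrowed:

- Mixing layers with geometric weights goes back to [2], and conditioning on the total count to [3, 11].
- We use Butzer's combinations of Bernstein polynomials [12], the randomized telescoping of Rhee and Glynn [13], and Whitney's partition of unity [14].
- Proposition 1 adapts Farrell's argument for sequential tests [15].

Theorem 4 below belongs to the study of elicitability. Shortest prediction intervals are not elicitable from one observation [16], and losses based on a fixed number of observations are studied in [17]. Our statement allows sequential sampling and is quantitative.

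## 3 Performance Measures for NP Classification

Let patterns take values in $[0,1]$. As in [1], we consider pairs of class distributions satisfying:

**A1** $\ \mathbf P_0$ and $\mathbf P_1$ have densities $h_0$ and $h_1$.

**A2** $\ $ For every $t>0$, the set $\{h_1=th_0\}$ is null under both distributions.

A performance measure assigns a number $\mathcal L(f)$ to each classifier and each pair. We say that it has *slope* $\mu>0$ and *defect* $b\ge0$ if, for every such pair and every optimal $f_\alpha^*$:

**P1** $\ \mathcal L(f)\ge\mathcal L(f^*_\alpha)-b$ for all $f$.

**P2** $\ \mathcal L(f)\ge\mathcal L(f^*_\alpha)+\mu\,(R_1(f)-\beta_\alpha)-b$ whenever $R_0(f)=\alpha$.

With $b=0$, **P1** is the basic requirement of [1]. Condition **P2** excludes measures such as $(R_0-\alpha)^2$ that ignore false negatives. By Proposition 1 and Lemma 2 of [1], $f_\alpha^*$ minimizes $\mathcal E$. So the rescaled NP score

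$$\Psi_{\mathcal E}=\tfrac14+\tfrac\alpha2\,\mathcal E\in[\tfrac14,\tfrac34]$$

has slope $\alpha/2$ and defect zero.

### 3.1 Exact measures

**Theorem 3.** *Let $\mathcal L=\Psi(R_0,R_1)$ have positive slope and defect zero, and let $0<\beta<1-\alpha$. There is $c>0$ such that every unbiased rule satisfies*

$$\mathbf E_{(\alpha,\beta)}\sqrt N=\infty\qquad\text{and}\qquad\mathbf E_{(R_0,\beta)}N\ge\frac{c}{|R_0-\alpha|}$$

*for all $R_0$ near $\alpha$. Conversely, $\Psi_{\mathcal E}$ has an unbiased rule such that, for all $p=(R_0,R_1)\in[0,1]^2$ and $n\ge1$,*

$$\mathbf P_p(N>n)\le\frac C{\sqrt n}\qquad\text{and}\qquad\mathbf E_pN\le\frac C{|R_0-\alpha|},$$

*where $C$ is an absolute constant.*

### 3.2 Arbitrary losses

One might hope to escape Theorem 3 with a loss that uses more than the record of errors. A *general rule* is given the classifier itself. It requests patterns from either class one at a time, sees them, and reports $Z\in[0,1]$. It defines the measure $\mathcal L(f)=\mathbf EZ$. It has *length* $n\ge1$ if $\mathbf EN\le n$ for all classifiers and all pairs satisfying **A1**.

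**Theorem 4.** *A general rule of length $n$ and slope $\mu$ has defect at least $c/n$, where $c>0$ depends only on $\alpha$ and $\mu$. Conversely, for every $n\ge1$ there is an evaluation rule of length $n$ whose mean is within $C/n$ of $\Psi_{\mathcal E}$ everywhere, with $C$ absolute. This rule has slope $\alpha/2$ and defect $2C/n$.*

Thus NP classification has no exact counterpart of the misclassification loss, and the NP score yields the best approximate one up to constants.

## 4 Practical Matters

### 4.1 Error estimation

Theorem 4 lowers the bias from $n^{-1/2}$ to $n^{-1}$ while keeping the estimate bounded. A random sample size is essential for this. Suppose $N\le n$ always and the bias is at most $b$. At $p=(\alpha,\beta)$, scaling shows that $\Psi_{\mathcal E}$ has $\omega_m(p,r)=c_mr$ for small $r$, with $c_m>0$. Lemma 1 gives $c_mr-b\le C(r^2n/\delta_p^2)^m$. Taking $r$ to be a small multiple of $n^{-m/(2m-1)}$ shows that $b$ is at least of that order. Since $m$ is arbitrary, $b\ge n^{-1/2-o(1)}$.

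### 4.2 Confidence intervals

Suppose a learning algorithm is run on $M$ independent datasets and each classifier is evaluated by an unbiased rule. By Hoeffding's inequality [18], the average loss is within $\sqrt{\log(2/\delta)/(2M)}$ of the algorithm's expected average performance with probability at least $1-\delta$. No bias term appears. If only this average is wanted and the individual reports need not be bounded, multilevel estimators can be cheaper [19, 20].

## 5 Extensions

### 5.1 Convex upper bounds

In [1] it is suggested that $(x)_+$ be replaced by $\psi_\theta(x)=\theta^{-1}\log(1+e^{\theta x})$. Take $\theta\ge1$ and $\Psi=\frac14+\frac14(\psi_\theta(R_0-\alpha)+\alpha R_1)$. Taylor's theorem gives $\overline\omega(r)\le C\min\{r,(\theta r)^{2m}/\theta\}$, so Theorem 2(c) gives $\sup_p\mathbf E_pN\le C\theta$. Since $\psi_\theta''(0)=\theta/4$, Lemma 1 with $m=1$ and $r\to0$ shows that order $\theta$ is necessary.

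### 5.2 Other criteria and limitations

The anomaly detection criterion of [1] is an NP score at level $1-\alpha$, so Section 3 applies when both of its probabilities are estimated by sampling. Section 2 applies to any continuous function of finitely many error probabilities.

Our lower bounds deteriorate as $p$ approaches the boundary of $\Theta$, and we do not determine the optimal cost there. The criterion for uniformly bounded moments in Corollary 1(iii) leaves an iterated-logarithm gap. Finally, we count test examples only and make no claim about computation time.

## A Proofs

An *estimator* is defined like an evaluation rule, except that its output may be any real number. In A.1–A.3, constants depend only on $k$ and $m$.

### A.1 Proof of Lemma 1

Write $\delta=\delta_p$. If $r>\delta$, the expectation equals one and the claim is trivial. Assume $r\le\delta$.

Let trial $i$ have type $y_i$. Put $W_i=1/p_{y_i}$ if it reports an error, and $W_i=-1/(1-p_{y_i})$ otherwise. Then $|W_i|\le1/\delta$, and $S_t=\sum_{i\le t}W_ie_{y_i}\in\mathbb R^k$ is a martingale under $\mathbf P_p$, where $e_y$ is the $y$th unit vector. The likelihood ratio of $\mathbf P_{p+u}$ to $\mathbf P_p$ after $t$ trials is

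$$\Lambda_t(u)=\prod_{i\le t}(1+u_{y_i}W_i).$$

Let $U_t=\max_{i\le t}\|S_i\|_1+\sqrt t/\delta$. For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. Therefore

$$|\Lambda_t(z)|\le e^{3/2}<5\qquad\text{whenever }z\in\mathbb C^k\text{ and }|z|U_t\le1. \tag{4}$$

Let $p+u\in B(p,r)$, and let $a_j(u)$ be the homogeneous part of degree $j$ of $\Lambda_N(u)$. Cauchy's estimate for $\zeta\mapsto\Lambda_N(\zeta u)$ gives $|a_j(u)|\le5(rU_N)^j$. Define the event $\Omega=\{rU_N\le1/2\}$, on which $N$ is bounded, and the polynomial

$$T(u)=\mathbf E_p\Big[Z\,\mathbb I_\Omega\sum_{j<2m}a_j(u)\Big].$$

Since $\mathbf E_{p+u}[Z\mathbb I_\Omega]=\mathbf E_p[Z\mathbb I_\Omega\Lambda_N(u)]$,

$$|\Psi(p+u)-T(u)|\le10\,\mathbf E_p[(rU_N)^{2m}\mathbb I_\Omega]+\mathbf P_{p+u}(\Omega^c).$$

On $\Omega^c$ there is a first time $t_*\le N$ with $rU_{t_*}>1/2$, and this time is bounded. By (4) at time $t_*-1$, we have $\Lambda_{t_*}(u)\le5(1+r/\delta)\le10$. Hence $\mathbf P_{p+u}(\Omega^c)\le10\,\mathbf P_p(\Omega^c)$, and

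$$\omega_m(p,r)\le C\,\mathbf E_p\min(1,rU_N)^{2m}.$$

Put $n=\lceil\delta^2/r^2\rceil\le2\delta^2/r^2$. By the Burkholder-Davis-Gundy inequality, the last expectation is at most

$$\mathbf P_p(N>n)+r^{2m}\mathbf E_pU_{N\wedge n}^{2m}\le\mathbf P_p(N>n)+C(r/\delta)^{2m}\mathbf E_p(N\wedge n)^m.$$

Both terms are at most $C\,\mathbf E_p\min(1,r^2N/\delta^2)^m$. □

### A.2 Functions that are smooth on one scale

**Lemma 2.** *Let $n\ge1$ be an integer. Let $F\in C^{2m}(\Theta)$ satisfy $|F|\le1$ and $|\partial^\nu F|\le n^m$ for $|\nu|=2m$. Then $F$ has an unbiased estimator with $|Z|\le C$ and $N\le C2^Gn$, where $G$ is drawn in advance with $\mathbf P(G=i)=q_i=(2^m-1)2^{-im}$, $i\ge1$.*

*Proof.* Let $\bar X_i$ be the vector of error frequencies in the first $2^in$ trials of each type. Choose $c_0,\dots,c_{2m}$ to solve the Vandermonde system

$$\sum_lc_l=1,\qquad\sum_lc_l2^{-la}=0\quad(a=1,\dots,2m).$$

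Define

$$Y_i=\sum_{l=0}^{2m}c_lF(\bar X_{i+l}),\qquad D_i=\mathbf E[\,Y_i-Y_{i-1}\mid\bar X_{i+2m}\,].$$

By sufficiency, $D_i$ is a function of $\bar X_{i+2m}$ that does not depend on $p$. It is linear in $F$.

Suppose $F$ is replaced by $T\in\mathcal P_m$. By the formula for binomial moments, $\mathbf E_pT(\bar X_i)$ is a polynomial in $(2^in)^{-1}$ of degree less than $2m$, with constant term $T(p)$. Thus $\mathbf E_pY_i=T(p)$ and $\mathbf E_pD_i=0$ for all $p$. The product binomial family is complete, so $D_i$ vanishes *identically*.

To bound $D_i$ at $\bar X_{i+2m}=x$, we may therefore subtract from $F$ its Taylor polynomial of degree $2m-1$ at $x$. The remainder at $x'$ is at most $Cn^m|x'-x|^{2m}$. Given $\bar X_{i+2m}=x$, each earlier frequency is a mean sampled without replacement. Hoeffding's inequality for such means [18] gives

$$\mathbf E\big[\,|\bar X_l-x|^{2m}\mid\bar X_{i+2m}=x\big]\le C(2^ln)^{-m}.$$

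Hence $|D_i|\le C2^{-im}$.

Draw $G$, perform $2^{G+2m}n$ trials of each type, and output $Z=Y_0+D_G/q_G$. This is bounded, and

$$\mathbf E_pZ=\mathbf E_pY_0+\sum_{i\ge1}\mathbf E_pD_i=\lim_i\mathbf E_pY_i=F(p).\qquad\square$$

### A.3 Functions that are smooth on a varying scale

Let $\rho:\Theta\to(0,1]$ be 1-Lipschitz. A *Whitney partition* for $\rho$ consists of finitely many points $x_i\in\Theta$ and smooth functions $\phi_i\ge0$ summing to one on $\Theta$, such that:

- $\phi_i$ is supported in $B(x_i,\rho(x_i)/4)$;
- each point lies in at most $C$ supports;
- $|\partial^\nu\phi_i|\le C\rho(x_i)^{-|\nu|}$ for $|\nu|\le2m$.

To obtain one, choose a maximal family of disjoint balls $B(x_i,\rho(x_i)/40)$. The balls $B(x_i,\rho(x_i)/8)$ then cover $\Theta$. Take rescaled bump functions equal to one on these balls and divide by their sum. On the support of $\phi_i$,

$$\tfrac34\rho(x_i)\le\rho\le\tfrac54\rho(x_i), \tag{5}$$

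so comparing volumes bounds the overlap. The derivative bounds follow.

Let $\lambda(p)=\lfloor\log_2(1/\rho(p))\rfloor$ and $J=\max_p\lambda(p)$. For integers $i\ge0$, define

$$w_i=1+\log\big(1+\min\{i,\ |i-\lambda(p^\circ)|,\ |i-J|\}\big),\qquad v_i=4^iw_i.$$

Since $w_i\ge1$ and $|w_{i+1}-w_i|\le\log2$, we have $2v_i\le v_{i+1}\le8v_i$. Put $\tau(p)=v_{\lambda(p)}$.

**Lemma 3.** *Suppose $g\in C^{2m}(\Theta)$ and $|\partial^\nu g|\le\rho^{-|\nu|}$ for $|\nu|\le2m$. Then $g$ has an unbiased estimator with $|Z|\le C$ and $\mathbf E_p\Phi(N)\le C\,\Phi(\tau(p))$ for all $p\in\Theta$ and all cost functions of order $s$.*

*Proof.* **The pilot sample.** A *noisy trial* is a trial whose outcome is flipped with probability $1/4$. Its mean is $\frac14+\frac12p_y\in[\frac14,\frac34]$. In round $i=0,1,\dots$, perform $\lceil Av_i\rceil$ fresh noisy trials of each type. Invert the affine map and clip to $\Theta$ to obtain an estimate $\hat p_i$. Stop at the first round $I$ with $\rho(\hat p_I)\ge2^{-I}$. Always $I\le J+1$.

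Hoeffding's inequality gives $\mathbf P_p(|\hat p_i-p|\ge u)\le2k\exp(-Av_iu^2/2)$. Fix $A=A(k)$ so large that

$$\sum_i\mathbf P_p(|\hat p_i-p|\ge2^{-i-1})\le12k\,e^{-A/8}\sum_{d\ge0}(1+d)^{-A/8}\le\tfrac12 .$$

Write $\lambda=\lambda(p)$. If none of these deviations occurs, the pilot cannot stop in a round $i<\lambda$, where $\rho(p)\le2^{-i-1}$. In a round $i\ge\lambda+2$, it stops whenever $|\hat p_i-p|<2^{-\lambda-2}$, because $\rho(p)>2^{-\lambda-1}$. Therefore

$$\mathbf P_p(\lambda\le I\le\lambda+2)\ge\tfrac12,\qquad\mathbf P_p(I>i)\le2k\,e^{-A4^{i-\lambda}/32}\quad(i\ge\lambda+2). \tag{6}$$

Now select an index uniformly from $\{I-3,\dots,I+1\}$, and let $\pi_j(p)$ be the probability that $j$ is selected. By (6), $\pi_j(p)\ge1/10$ whenever $|j-\lambda(p)|\le1$.

**Smoothness of the selection probabilities.** For $j\ge0$, the selection of $j$ depends only on rounds $0,\dots,j+3$, which contain $t\le Cv_j$ noisy trials. So $\pi_j$ is a known polynomial. The likelihood ratio of these trials at $p+z$ relative to $p$ is a product of $t$ independent factors $1+z_yW$, with $\mathbf E_pW=0$ and $|W|\le2$. By Cauchy-Schwarz, $|\pi_j(p+z)|\le e^{2t|z|^2}$ for all $z\in\mathbb C^k$. Cauchy's estimate on the polydisc of radius $t^{-1/2}$ gives $|\partial^\nu\pi_j|\le Cv_j^{|\nu|/2}$ on $\Theta$ for $|\nu|\le 2m$.

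**The estimate.** Let $\chi_j$ be the sum of the $\phi_i$ with $\lambda(x_i)=j$. Then $\sum_j\chi_j=1$ and $|\partial^\nu\chi_j|\le C2^{j|\nu|}$. By (5), $|\lambda(p)-j|\le1$ on the support of $\chi_j$, so $\pi_j\ge1/10$ there. Set

$$F_j=g\chi_j/\pi_j$$

on that support, and $F_j=0$ elsewhere. By Leibniz's rule, $|\partial^\nu F_j|\le Cv_j^{|\nu|/2}$ on all of $\Theta$ for $|\nu|\le2m$.

If $j<0$ is selected, output zero. Otherwise estimate $F_j$ from fresh trials, applying Lemma 2 to $F_j/C$ with $n=\lceil v_j\rceil$. The output is bounded, and its mean is $\sum_j\pi_jF_j=g$.

Finally, $N\le C2^Gv_I\le C2^G8^{(I-\lambda)_+}\tau(p)$, with $G$ independent of $I$. The factor multiplying $\tau(p)$ has a bounded $s$th moment, by (6) and $s<m$. □

### A.4 Proof of Theorem 2

**Layers.** For $\ell\ge0$, let

$$\rho_\ell(p)=\sup\{r\in(0,1]:\omega(p,r)\le2^{-\ell}\}.$$

This is positive by continuity and nonincreasing in $\ell$. It is 1-Lipschitz because $B(q,r-|q-p|)\subset B(p,r)$. By compactness in $\mathcal P_m$, there is $T_{\ell,p}\in\mathcal P_m$ with $|\Psi-T_{\ell,p}|\le2^{-\ell}$ on $B(p,\rho_\ell(p))$. For $\ell=0$ we have $\rho_0=1$, and we take $T_{0,p}=0$.

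Using a Whitney partition for $\rho_\ell$, set $\Psi_\ell=\sum_i\phi_iT_{\ell,x_i}$. Then $\Psi_0=0$ and $|\Psi-\Psi_\ell|\le2^{-\ell}$.

For $r\le1$, the ball $B(p,r)$ is a box with sides between $r$ and $2r$. Equivalence of norms on $\mathcal P_m$ therefore gives

$$|\partial^\nu T(p)|\le Cr^{-|\nu|}\sup_{B(p,r)}|T|,\qquad T\in\mathcal P_m. \tag{7}$$

If $p$ lies in the support of $\phi_i$, then (5) gives $B(p,\rho_\ell(p)/2)\subset B(x_i,\rho_\ell(x_i))$. On the smaller ball, $|T_{\ell,x_i}-T_{\ell,p}|\le2\cdot2^{-\ell}$. Applying (7) and Leibniz's rule to $\Psi_\ell-T_{\ell,p}=\sum_i\phi_i(T_{\ell,x_i}-T_{\ell,p})$ yields

$$|\partial^\nu(\Psi_\ell-T_{\ell,p})(p)|\le C2^{-\ell}\rho_\ell(p)^{-|\nu|},\qquad|\nu|\le2m.$$

Also $|T_{\ell,p}-T_{\ell-1,p}|\le3\cdot2^{-\ell}$ on $B(p,\rho_\ell(p))$. By (7) and $\rho_{\ell-1}\ge\rho_\ell$, the functions

$$g_\ell=2^\ell(\Psi_\ell-\Psi_{\ell-1}),\qquad\ell\ge1,$$

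satisfy $|\partial^\nu g_\ell|\le C\rho_\ell^{-|\nu|}$. Moreover, $\Psi=\sum_{\ell\ge1}2^{-\ell}g_\ell$.

Draw $\ell$ with probability $2^{-\ell}$ and estimate $g_\ell$ by Lemma 3. Write $\lambda_\ell,J_\ell,\tau_\ell$ for the quantities attached to $\rho_\ell$. We obtain an unbiased estimator of $\Psi$ with $|Z|\le C_0$, for a constant $C_0\ge1$, and

$$\mathbf E_p\Phi(N)\le C\sum_{\ell\ge1}2^{-\ell}\,\Phi(\tau_\ell(p)). \tag{8}$$

**Restoring the range.** We use the following result of Nacu and Peres [3]. Let $H$ be a real analytic map from a closed interval in $(0,1)$ into $(0,1)$. Then a coin with success probability $H(x)$ can be simulated from $M$ independent coins with success probability $x$, where $M$ has exponential tails uniformly on the interval.

Take independent runs $(Z_i,N_i)$ of our estimator, and let $V_i$ be a coin with conditional success probability $\frac12+Z_i/(4C_0)\in[\frac14,\frac34]$. Apply the cited result to these coins, with $H(x)=4C_0(x-\frac12)$ on the interval where $H\in[\eta,1-\eta]$. This gives an unbiased rule with a zero-one loss and sample size $\widehat N=\sum_{i\le M}N_i$.

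Conditioning on $(Z_i,N_i)$ changes the law of the sequence of coins by a density at most $3$. Since $\Phi(\widehat N)\le M^s\sum_{i\le M}\Phi(N_i)$,

$$\mathbf E_p\Phi(\widehat N)\le3\,\mathbf E_pM^{s+1}\cdot\mathbf E_p\Phi(N_1).$$

So (8) holds for $\widehat N$, with a constant that now also depends on $\eta$.

**The three bounds.** Let $t\ge1$. If $\rho_\ell(p)^{-2}>t$, then $2^{-\ell}<\omega(p,t^{-1/2})$. The weights $2^{-\ell}$ of all such layers therefore sum to at most $2\omega(p,t^{-1/2})$. Integrating against $d\Phi(t)$ gives

$$\sum_{\ell\ge1}2^{-\ell}\,\Phi(\rho_\ell(p)^{-2})\le2\,\mathcal C_\Phi(p). \tag{9}$$

Part (a) follows from (8) and (9), because $\tau_\ell(p^\circ)=4^{\lambda_\ell(p^\circ)}\le\rho_\ell(p^\circ)^{-2}$.

For (b), $w_i\le L(4^i)$ gives $\tau_\ell\le\rho_\ell^{-2}L(\rho_\ell^{-2})$. Apply (9) to $\Phi^\sharp$.

For (c), $\tau_\ell\le4^{J_\ell}\le(\min\rho_\ell)^{-2}$. The proof of (9) applies with $\min\rho_\ell$ and $\overline\omega$ in place of $\rho_\ell(p)$ and $\omega$. □

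### A.5 Proof of Proposition 1

The likelihood ratio of $t$ trials at $\frac12+u$ relative to $\frac12$ has second moment at most $e^{4u^2t}$. For $t\le u^{-2}/200$, the total variation distance is thus at most $\frac12(e^{1/50}-1)^{1/2}<\frac1{12}$.

Take $t=\kappa^2/200$ and apply this to $Z\mathbb I_{N\le t}+\mathbb I_{N>t}$, which depends only on the first $t$ trials and the rule's own randomness. We get

$$\tfrac34=\Psi(\tfrac12+\tfrac1\kappa)\le\tfrac14+\mathbf P_{1/2}(N>t)+\tfrac1{12}.$$

So $\mathbf P_{1/2}(N>\kappa^2/200)\ge5/12$. For $d\in[\kappa^{-1},\kappa^{-1/2}]$, a second application gives

$$\mathbf P_{1/2-d}(N>d^{-2}/200)\ge\tfrac13 .$$

Let $K=\frac18\log\log\kappa$ and $d_j=\kappa^{-1}(200K)^{j/2}$ for $j\ge0$. At least $M=\log\kappa/\log(200K)$ of the $d_j$ lie in the permitted range, and the intervals $(d_j^{-2}/200,\,Kd_j^{-2}]$ are disjoint. Under $\mathbf P_{1/2}$, one of these intervals contains $N$ with probability at most $1/M$. Let $d$ be the corresponding $d_j$.

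By Cauchy-Schwarz, the same event has probability at most $(e^{4K}/M)^{1/2}$ under $\mathbf P_{1/2-d}$. This tends to zero as $\kappa\to\infty$, since $e^{4K}=\sqrt{\log\kappa}$. Hence $\mathbf P_{1/2-d}(N>Kd^{-2})\ge1/4$ for large $\kappa$. □

### A.6 Proof of Theorem 3

We first construct the distributions that force a corner in every NP measure.

**Lemma 4.** *Let $0<\beta<1-\alpha$. There are $\gamma,u_0>0$ such that, for $0<|u|\le u_0$ and $\beta'=\beta+\gamma|u|$:*

*(i) some pair has $\beta_\alpha=\beta'$ and admits a classifier $f$ with errors $(\alpha+u,\beta-u)$;*

*(ii) some pair has $\beta_\alpha=\beta$ and admits a classifier $f$ with errors $(\alpha,\beta')$.*

*In both cases* **A1** *and* **A2** *hold, the densities are bounded, $R_0(f_\alpha^*)=\alpha$, and $f$ and $f_\alpha^*$ are indicators of intervals.*

*Proof.* Let $\mathbf P_0$ be uniform, and let $\mathbf P_1$ have a strictly concave, increasing, Lipschitz distribution function $H$. Then **A1** and **A2** hold, and $f^*_\alpha=\mathbb I_{[0,\alpha]}$. Such an $H$ can be passed through any finite list of points from $(0,0)$ to $(1,1)$ whose successive slopes are positive and strictly decreasing: add a small parabolic arc to each segment.

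Choose $\gamma>0$ with $\beta/(1-\alpha)<1-\gamma$ and $1+\gamma<(1-\beta)/\alpha$.

For (i), pass $H$ through $(\alpha,1-\beta')$ and $(\alpha+u,1-\beta+u)$. The slope between these points is $1\pm\gamma$, so this is possible for small $|u|$. Take $f=\mathbb I_{[0,\alpha+u]}$.

For (ii), pass $H$ through $(\alpha,1-\beta)$ and take $f=\mathbb I_{[a,a+\alpha]}$. As $a$ runs from $0$ to $1-\alpha$, $R_1(f)$ moves continuously from $\beta$ to $H(1-\alpha)>1-\alpha$. It therefore takes the value $\beta'$ when $|u|$ is small. □

**Lower bounds.** For $0<u\le u_0$, define

$$\Delta_u\Psi=\Psi(\alpha+u,\beta-u)+\Psi(\alpha-u,\beta+u)-2\Psi(\alpha,\beta).$$

Applying **P1** to the pairs in (i) and **P2** to the pair in (ii) gives

$$\Delta_u\Psi\ge2\mu\gamma u-4b. \tag{10}$$

The operator $\Delta_u$ annihilates affine functions. So if $B(p,r)$ contains its three points, Lemma 1 with $m=1$ gives

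$$\Delta_u\Psi\le4\,\omega_1(p,r)\le C\,\mathbf E_p\min(1,r^2N/\delta_p^2). \tag{11}$$

Now let $b=0$. Taking $p=(R_0,\beta)$, $u=|R_0-\alpha|$ and $r=2u$ gives $\mathbf E_pN\ge c/u$.

Taking $p=(\alpha,\beta)$ and $r=u=2^{-j}$ gives $\mathbf E_p[2^j\min(1,4^{-j}N)]\ge c$ for all large $j$. Since $\sum_j2^j\min(1,4^{-j}N)\le C\sqrt N$, we conclude that $\mathbf E_p\sqrt N=\infty$.

**Upper bounds.** Use the rule of Theorem 2 with $s=1$. The function $\Psi_{\mathcal E}$ is 1-Lipschitz, so $\overline\omega(r)\le r$. Theorem 2(c) with $\Phi(t)=\min(1,t/n)$ gives the tail bound.

Let $d=|R_0-\alpha|>0$ and $j=\lfloor\log_2(1/d)\rfloor$. Since $\Psi_{\mathcal E}$ is affine on $B(p,d)$, we have $\lambda_\ell(p)\le j$. The Lipschitz bound gives $J_\ell\le\ell$, and hence $\tau_\ell\le4^\ell$. For $\ell>j$,

$$\tau_\ell(p)\le\max_{i\le j}\,4^i\big(1+\log(1+\ell-i)\big)=4^j\big(1+\log(1+\ell-j)\big).$$

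Substituting into (8) gives $\mathbf E_pN\le C2^j\le C/d$. □

### A.7 Proof of Theorem 4

**Upper bound.** Let $\ell_0\ge3$. In the construction for $\Psi_{\mathcal E}$, whenever a layer $\ell>\ell_0$ is drawn, perform one trial and output zero. The mean becomes $\Psi_{\ell_0}$, which lies in $[\frac18,\frac78]$ and is within $2^{-\ell_0}$ of $\Psi_{\mathcal E}$. After restoring the range, the expected sample size is at most $C\sum_{\ell\le\ell_0}2^{-\ell}4^\ell\le C'2^{\ell_0}$. Take the largest $\ell_0$ with $C'2^{\ell_0}\le n$. If $n<8C'$, a constant loss suffices.

**Lower bound.** We reduce a general rule to evaluation rules by making the patterns uninformative. Divide $[0,1]$ into $4K$ equal cells, and define an evaluation rule as follows. Choose a uniformly random union $F$ of $2K$ cells, and run the general rule on the classifier $\mathbb I_F$. When it requests a pattern of class $y$, perform a trial of type $y$, which determines a predicted label. Supply a uniform point of $F$ if that label is one, and a uniform point of $F^c$ otherwise.

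Given $F$, the supplied patterns are independent draws from a pair with densities. So this evaluation rule has $\mathbf E_pN\le n$ for all $p$. Call its mean $\Psi_K$.

Take a pair of distributions and the classifiers $f,f^*_\alpha$ from Lemma 4. Map each of the four sets $\{f=a,\ f^*_\alpha=a'\}$ piecewise linearly onto its own quarter of $[0,1]$. If one of these sets is null, give its quarter zero mass and the labels $(a,a')$. This preserves likelihood ratios and error probabilities, and the densities remain bounded. Each classifier now equals one on exactly $2K$ cells.

Next apply a uniformly random permutation of the cells to the distributions and to both classifiers. For either classifier, we claim that the average of $\mathcal L$ over permutations is $\Psi_K(R_0,R_1)+o(1)$ as $K\to\infty$.

To see this, fix $t$, and consider the joint law of the permuted classifier and the first $t$ patterns of each class. Replacing the densities by their cell averages changes this law by $o(1)$ in total variation. After that replacement, the permuted experiment and the simulation agree in the following respects.

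1. The classifier is a uniformly random union of $2K$ cells. The predicted labels are independent of it and have the same law in both experiments.
2. With probability $1-O(t^2/K)$, no two patterns share a cell.
3. Given the classifier, the labels and the absence of shared cells, the patterns occupy uniformly chosen distinct cells with the correct labels, and are uniform within those cells.

The two laws are therefore at total variation distance $o(1)$. The simulated rule makes more than $t$ requests with probability at most $n/t$. Letting $K\to\infty$ and then $t\to\infty$ proves the claim.

Conditions **P1** and **P2** hold for every permutation, and so survive averaging. Take $\beta=(1-\alpha)/2$. The derivation of (10), followed by (11), gives

$$2\mu\gamma u-4b\le\liminf_{K\to\infty}\Delta_u\Psi_K\le C_\alpha u^2n,\qquad0<u\le u_0 .$$

Choosing $u=n^{-1}\min(u_0,\mu\gamma/C_\alpha)$ yields $b\ge\mu\gamma u/4=c/n$. □
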